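# Self-Centered Covariance Matching Identifies the Bayes Denoiser, with Sharp Logarithmic Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned carré-du-champ (CDC) field is a conditional second moment centered at a learned denoiser. Training the denoiser's Jacobian to match this field looks circular: a Jacobian ignores translations, and the target inherits the denoiser's error. We show that, under Gaussian noise, the match nevertheless identifies the Bayes denoiser without any denoising loss. For every data distribution and dimension, a locally Lipschitz denoiser with mean squared mismatch $t\to0$ has excess risk at most $(1+o(1))/(2\log(1/t))$ times the noise variance. The constant is optimal for every distribution supported in a half-space. If the noisy data satisfy a Poincaré inequality, requiring the residuals to have mean zero makes the bound linear in $t$, and we determine the dependence on the Poincaré constant up to a logarithm. We also show that training against a detached target has no spurious equilibrium of finite mismatch in function space. All results concern population quantities and the unnormalized CDC.

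## 1 Introduction

Optimization over a manifold known only through samples needs substitutes for the closest-point map and the tangent projector. The CDC-RGD method of [1] uses a denoiser $R$ for the first and a CDC field for the second. The population target of the field is proportional to

$$G_R(y)=\varepsilon^{-1}\,\mathbb E\big[(X-R(y))(X-R(y))^\top\mid Y=y\big],$$

where $Y$ is a sample $X$ corrupted by Gaussian noise of variance $\varepsilon$. One variant in [1], called direct IRMM, trains the Jacobian of $R$ on the residuals of $R$ itself. It thus aims at

$$\nabla R=G_R. \tag{1}$$

The variant is reported as an experimental failure, and the equation is not analyzed.

We ask how wrong a denoiser can be if it nearly satisfies (1). The closest existing guarantee [2] bounds the Jacobian error by the mismatch in (1) plus the squared denoiser error, so it requires the denoiser to be accurate already. We remove that requirement by showing that the mismatch controls the denoiser error too.

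We prove: (i) a sharp stability inequality with constants independent of the distribution, dimension, and bandwidth; (ii) linear stability under a Poincaré inequality and a zero mean residual; (iii) uniqueness of the finite-mismatch equilibrium of detached training; and (iv) a sharp pointwise landing bound when (1) holds uniformly to a given accuracy on a ball.

## 2 Problem and diffusion geometry

Let $X$ have any law $\mu$ on $\mathbb R^D$, and let $Y=X+\sqrt\varepsilon\,\xi$ with $\xi$ an independent standard Gaussian. A *denoiser* is a locally Lipschitz map $R:\mathbb R^D\to\mathbb R^D$, with Jacobian $(\nabla R)_{ij}=\partial_jR_i$. It need not be a gradient or satisfy a growth bound. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|F\|_2^2=\mathbb E|F(Y)|^2$. The letters $c,C,C_0$ denote positive universal constants.

Replacing $X,Y,R$ by $X/\sqrt\varepsilon$, $Y/\sqrt\varepsilon$, $R(\sqrt\varepsilon\,\cdot)/\sqrt\varepsilon$ reduces every statement below to $\varepsilon=1$. All proofs use this normalization.

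The Bayes denoiser $R_*(y)=\mathbb E[X\mid Y=y]$ is then the gradient of the smooth convex function $\log\int e^{x\cdot y-|x|^2/2}\mu(dx)$. Its Jacobian is the posterior covariance. With $u=R-R_*$, expanding the second moment gives $G_R=\nabla R_*+uu^\top$, as in [2, 3]. Therefore

$$S:=\nabla R-G_R=\nabla u-uu^\top. \tag{2}$$

The distribution has disappeared from the right side. If $S=0$ and $v$ is a unit vector, then $w=v\cdot u$ solves $w'=w^2$ along lines parallel to $v$. Every nonzero solution has a pole, so $u=0$. The rest of the paper studies how much of this rigidity survives approximation and training.

## 3 Method

### 3.1 Self-centered learning

For a frozen center $\bar R$, put $\Delta=X-\bar R(Y)$. For a weight $\kappa\ge0$, define

$$\mathcal L_\kappa(R;\bar R)=\frac\kappa\varepsilon\,\mathbb E|R(Y)-X|^2+\mathbb E\Big|\nabla R(Y)-\frac{\Delta\Delta^\top}{\varepsilon}\Big|^2 .$$

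Isotropic Jacobian-vector probes give unbiased estimates of the second term. Detached training differentiates in $R$ and then sets $\bar R=R$.

### 3.2 Diagnostics

We use three dimensionless quantities:

$$\mathcal I=\|\nabla R-G_R\|_2^2,\qquad \mathcal E=\varepsilon^{-1}\|R-R_*\|_2^2,\qquad b=\varepsilon^{-1/2}\,\mathbb E[R(Y)-X].$$

They are the *mismatch*, the *excess denoising risk*, and the *mean residual*. When the losses are finite, $\mathcal I$ is the amount by which $\mathcal L_0(R;R)$ exceeds the loss of the best unconstrained matrix field with the same center. At $\varepsilon=1$ we have $R_*(Y)-X=\xi-\mathbb E[\xi\mid Y]$, so $b=\mathbb Eu(Y)$ whenever $\mathcal E<\infty$.

## 4 Stability analysis

The main tool is a nonlinear Poincaré inequality with no mean-zero hypothesis. That feature lets it pass from one Gaussian to every Gaussian mixture. Appendix A gives the proof.

**Lemma 1 (Gaussian estimate).** Let $Z$ be Gaussian with identity covariance and any mean. Let $u$ be locally Lipschitz, and suppose $J=\mathbb E|(\nabla u-uu^\top)(Z)|^2<\infty$. Then $s=\mathbb E|u(Z)|^2$ is finite,

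$$s^2-s/4\le J,\qquad \mathbb E|u(Z)|^4\le s+6J,$$

and for every $L\ge2$,

$$\max\{s-L^{-2},\ \mathbb E|\nabla u(Z)|^2\}\le C_0L^{-4}\big(1+L^{-3}e^{L^2/2}J\big).$$

Suppose $\mathcal I<\infty$. Apply the lemma conditionally on $X$ and average. The bound $s\le\frac14+\sqrt J$ gives $\mathcal E<\infty$. Using Jensen's inequality for the first estimate, we obtain

$$\mathcal E^2-\mathcal E/4\le\mathcal I,\qquad \mathbb E|u(Y)|^4\le\mathcal E+6\mathcal I, \tag{3}$$

$$\max\{\mathcal E-L^{-2},\ \|\nabla u\|_2^2\}\le C_0L^{-4}\big(1+L^{-3}e^{L^2/2}\mathcal I\big)\qquad(L\ge2). \tag{4}$$

Define $\Psi(s)=(s^{-3/2}+s^2)\,e^{-1/(2s)}$ for $s>0$, and $\Psi(0)=0$.

**Theorem 2 (Sharp distribution-free stability).**

(a) For every $D,\varepsilon,\mu$ and every denoiser with $\mathcal I<\infty$,

$$\mathcal I\ge c\,\Psi(\mathcal E).$$

If $\mathcal I\le e^{-\ell}$ with $\ell\ge2$, then

$$\mathcal E\le\frac1{2\ell}+\frac C{\ell^2},\qquad \|\nabla R-\nabla R_*\|_2+\|G_R-\nabla R_*\|_2\le\frac C\ell. \tag{5}$$

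(b) If $\mu$ is supported in an affine hyperplane, then for each $s>0$ some denoiser has $\mathcal E\ge s$ and $\mathcal I\le C\Psi(s)$.

(c) If $\mu$ is supported in a half-space, in particular if it has compact support, then

$$\sup\{\mathcal E(R):\mathcal I(R)\le t\}=\frac{1+o(1)}{2\log(1/t)}\qquad(t\to0).$$

Parts (b) and (c) remain true when $R$ is required to be the gradient of a convex function.

*Proof.* (a) Assume $\mathcal E>0$. Put $K=\max\{2C_0,4\}$ and $L^2=1/\mathcal E+K$. Then $\mathcal E=(L^2-K)^{-1}\ge L^{-2}+KL^{-4}$, so (4) forces

$$\mathcal I\ge L^3e^{-L^2/2}\ge e^{-K/2}\,\mathcal E^{-3/2}e^{-1/(2\mathcal E)}.$$

This proves the claim for $\mathcal E\le1$. For $\mathcal E>1$, (3) gives $\mathcal I\ge\frac34\mathcal E^2\ge\frac38\Psi(\mathcal E)$. For (5), take $L^2=2\ell$ in (4) and use $G_R-\nabla R_*=\nabla u-S$.

(b) Choose coordinates in which $X_1=0$, and let $\mathbf e_1$ be the first basis vector. For $s>1/4$, a constant error with $|u|^2=s$ has $\mathcal I=s^2\le e^2\Psi(s)$. For $s\le1/4$, put $L=s^{-1/2}\ge2$ and

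$$u(y)=q_L(y_1)\,\mathbf e_1,\qquad q_L(t)=\frac1{\max\{L-t,\ 1/L\}}. \tag{6}$$

The function $q_L'-q_L^2$ vanishes for $t<L-1/L$ and equals $-L^2$ for larger $t$. The Gaussian tail bound gives

$$\mathcal I=L^4\,\mathbb P(\xi_1>L-1/L)\le CL^3e^{-L^2/2}. \tag{7}$$

Moreover, $q_L(t)^2+q_L(-t)^2\ge2L^{-2}$. This follows from convexity if $|t|\le L-1/L$, and otherwise one summand equals $L^2$. Hence $\mathcal E\ge L^{-2}=s$.

(c) The upper bound is (5). For the lower bound, choose coordinates in which $X_1\le0$ and use (6). The upper bound in (7) still holds because $Y_1\le\xi_1$. Since $Lq_L\to1$ pointwise, Fatou's lemma gives $\liminf_{L\to\infty}L^2\mathcal E\ge1$. Take the large solution of $CL^3e^{-L^2/2}=t$, which satisfies $L^2\sim2\log(1/t)$.

Finally, $q_L$ is nondecreasing, so each denoiser constructed here has a convex potential. ∎

When the noisy data satisfy a Poincaré inequality, the slow rate can be removed by checking one observable vector.

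**Theorem 3 (Linear stability after mean calibration).** Suppose $\Lambda\ge1$ and $\operatorname{Var}\phi(Y)\le\Lambda\varepsilon\|\nabla\phi\|_2^2$ for all bounded locally Lipschitz $\phi$. Every denoiser with $\mathcal I<\infty$ satisfies

$$\mathcal E\le C\big(\Lambda|b|^2+\Lambda^2\mathcal I\big).$$

For all sufficiently large $\Lambda$, there is a one-dimensional, compactly supported example satisfying the hypothesis, with $b=0$ and $\mathcal E\ge c\,\Lambda^2\mathcal I/\log\Lambda>0$.

The proof is in Appendix B. If $\mu$ is supported in a ball of radius $r$, the hypothesis holds with $\Lambda=\exp(4r^2/\varepsilon)$ in every dimension [6].

The preceding results do not exclude a training equilibrium with positive mismatch, since $G_R$ need not be the Jacobian of any map. Call $R$ an *equilibrium* if $\mathcal I(R)<\infty$ and

$$\frac{d}{dt}\Big|_{t=0}\mathcal L_\kappa(R+th;R)=0\qquad\text{for all }h\in C_c^\infty(\mathbb R^D;\mathbb R^D).$$

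The losses here are finite by (3) and (4).

**Theorem 4 (No spurious equilibria).** For every $D,\varepsilon,\mu$ and every $\kappa\ge0$, including $\kappa=0$, the only equilibrium is $R_*$.

*Proof.* Conditioning on $Y$ turns the equilibrium condition into $\kappa\,\mathbb E[u\cdot h]+\mathbb E\langle S,\nabla h\rangle=0$, which $u=0$ satisfies. Conversely, take an equilibrium, fix a unit vector $v$, and put $w=v\cdot u$. The choice $h=\phi v$ gives

$$\kappa\,\mathbb E[w\phi]+\mathbb E[(\nabla w-wu)\cdot\nabla\phi]=0. \tag{8}$$

The fields $u,\nabla u,S$ are square integrable. Mollification and cutoffs $\chi(y/n)$ therefore extend (8) to bounded locally Lipschitz $\phi$ with $\|\nabla\phi\|_2<\infty$. For $\kappa=0$, they also extend it to linear $\phi$, since the cutoff error is bounded by a constant times $\mathbb E[|S|1_{\{|Y|\ge n\}}]$.

For $a>0$, take $\phi=w_+/(a+w_+)$ and put $\ell_a=\log(1+w_+/a)$. Equation (8) becomes

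$$\kappa\,\mathbb E\frac{w_+^2}{a+w_+}+a\|\nabla\ell_a\|_2^2=a\,\mathbb E[\phi\,u\cdot\nabla\ell_a]\le a\sqrt{\mathcal E}\,\|\nabla\ell_a\|_2 .$$

Consequently

$$\|\nabla\ell_a\|_2^2\le\mathcal E,\qquad \kappa\,\mathbb E\frac{w_+^2}{a+w_+}\le a\mathcal E. \tag{9}$$

If $\kappa>0$, letting $a\to0$ gives $v\cdot u\le0$ for every $v$. Thus $u=0$.

Now let $\kappa=0$. For each $v$, either $w>0$ almost everywhere or $w\le0$ almost everywhere. Otherwise some ball meets both sets in positive measure. The density of $Y$ is bounded below on that ball, and $\ell_a$ vanishes on a fixed subset of positive measure. The Poincaré inequality on the ball and (9) then bound $\ell_a$ in $L^2$ there, uniformly in $a$. This contradicts $\ell_a\uparrow\infty$ on $\{w>0\}$.

Suppose $u\not\equiv0$. Some component $v\cdot u$ is then positive almost everywhere, so $b\ne0$. Components perpendicular to $b$ have mean zero, and the dichotomy forces them to vanish. Hence $u=wv$ with $v=b/|b|$ and $w>0$ almost everywhere.

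Taking $\phi(y)=v\cdot y$ in (8) gives $\mathbb E[v\cdot\nabla w]=\mathbb Ew^2=\mathcal E$. Fatou's lemma in (9) gives $\|\nabla w/w\|_2^2\le\mathcal E$. Therefore

$$\|\nabla w/w-wv\|_2^2\le\mathcal E-2\mathcal E+\mathcal E=0 .$$

It follows that $S=v(\nabla w-w^2v)^\top=0$. Theorem 2 now gives $u=0$, a contradiction. ∎

The convergence theorem of [1] uses uniform errors on a tube. These have a local version of the same bound.

**Proposition 5 (Pointwise landing bound).** Let $R$ be $C^1$, and suppose $\|\nabla R-G_R\|_{\rm op}\le\delta$ on the ball $B(y,\rho)$, with $\delta>0$. Then

$$|R(y)-R_*(y)|\le\sqrt{\varepsilon\delta}\,\coth\big(\rho\sqrt{\delta/\varepsilon}\big)\le\frac\varepsilon\rho+\sqrt{\varepsilon\delta},$$

and $\|G_R(y)-\nabla R_*(y)\|_{\rm op}\le2\varepsilon/\rho^2+2\delta$. The first inequality is optimal for every $\mu$.

*Proof.* Assume $u(y)\ne0$, and put $v=u(y)/|u(y)|$ and $w(t)=v\cdot u(y+tv)$. By (2), $w'\ge w^2-\delta$ on $[0,\rho)$. The functions $z_r(t)=\sqrt\delta\coth(\sqrt\delta(r-t))$ solve $z'=z^2-\delta$. If $w(0)>z_\rho(0)$, then $w(0)=z_r(0)$ for some $r<\rho$. Comparison forces $w$ to blow up by time $r$, which is impossible.

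The remaining bounds follow from $\coth x\le1+1/x$ and $G_R-\nabla R_*=uu^\top$. For optimality, take $u(x)=z_r(v\cdot(x-y))v$ on the ball, extend it smoothly, and let $r\downarrow\rho$. ∎

A uniform mismatch bound on a tube of radius $2\rho$ thus controls the errors of $R$ and $G_R$ on the tube of radius $\rho$. The remaining comparison of $R_*$ and $\nabla R_*$ with the closest-point map and its derivative is the bandwidth bias studied in [5].

## 5 Examples and limitations

**Drift with tiny mismatch.** Let the data lie in a hyperplane and take $L=8$ in (6). The Gaussian tail bound gives $\mathcal I<10^{-11}$. Yet $q_8(t)\ge1/8$ for $t\ge0$, and $R_*$ takes values in the hyperplane. Repeated denoising from a data point therefore stays at least $\sqrt\varepsilon/8$ away from the support after the first step.

**The trace is insufficient.** A cheaper objective matches only traces [2, Corollary 4.2]. In $\mathbb R^4$ at $\varepsilon=1$, let $\Omega$ be skew-symmetric and orthogonal. Direct calculation shows that

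$$u(y)=\frac{2|y|^2y+\sqrt{12}\,\Omega y}{1+|y|^4}\quad\text{satisfies}\quad \operatorname{div}u=|u|^2=\frac{12|y|^2+4|y|^6}{(1+|y|^4)^2}.$$

Thus $R_*+u$ satisfies the trace of (1) exactly, for every $\mu$. Padding with zeros gives the same failure for all $D\ge4$.

**Spectral normalization can destroy identification.** The integrability regularizer of [1] uses a scale-normalized field. For $D=1$ and nondegenerate $\mu$, the equation $\nabla R=G_R/\lambda_{\max}(G_R)$ is $R'=1$. Every translation of the identity solves it.

**Scope.** Estimating $\mathcal I$ requires an accurate estimate of $G_R$, and we give no finite-sample bound. Theorem 4 concerns variations in function space. It does not exclude stationary points of a finite network or prove that training converges. We do not claim that these examples caused the failures observed in [1].

## 6 Related work

Second-order denoising score matching was introduced by Meng et al. [4], who take the first-order score as given or include a first-order loss. Centering at an imperfect denoiser, and the resulting rank-one correction, appear in Lu et al. [2] and Bao et al. [3]. When the second-order model is the Jacobian of $R$, [2, Theorem 4.1] reads

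$$|\nabla R-\nabla R_*|\le|\nabla R-G_R|+|R-R_*|^2/\varepsilon .$$

Theorem 2 bounds both the denoiser and Jacobian errors in mean square using only the first term on the right. Riemannian metric matching [7] learns the CDC by conditional regression, and [1, 5] use learned fields for optimization.

The proofs borrow three classical devices: the Gaussian divergence identity [8], Riccati comparison with Picone's completion of the square [9], and the logarithmic test function from elliptic comparison principles [10]. We are not aware of earlier versions of Lemma 1 or Theorems 2–4.

## 7 Conclusion

Matching a denoiser's Jacobian to its own unnormalized CDC determines the Bayes denoiser for every data distribution. The worst-case error decreases only logarithmically with the mismatch, even among gradients of convex potentials. Under a Poincaré inequality, a zero mean residual restores a linear bound. A finite-sample version of that certificate remains open.

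## A Proof details for the Gaussian estimate

Translate so that $Z$ is standard. All expectations and $L^q$ norms in this appendix are Gaussian. Put

$$\bar u=\mathbb Eu,\qquad m=|\bar u|,\qquad A^2=\mathbb E|\nabla u|^2,\qquad B^2=\mathbb E|u|^4 .$$

**Step 1: these quantities are finite.** Let $\chi\in C_c^\infty$ satisfy $0\le\chi\le1$ and $|\nabla\chi|\le1$, and put $N=\|\chi u_i\|_4$. Since $S_{ii}^2\ge u_i^4-\frac23\partial_i(u_i^3)$, integration by parts and Hölder's inequality give

$$J\ge N^4+\tfrac23\,\mathbb E[u_i^3\chi^3(4\partial_i\chi-Z_i\chi)]\ge N^4-4N^3 .$$

So $N$ is bounded independently of $\chi$. Letting $\chi\to1$ gives $u\in L^4$. Hence $\nabla u=S+uu^\top\in L^2$.

**Step 2: the mean controls the derivative.** We use the Gaussian Poincaré inequality $s-m^2\le A^2$. We also use the Gaussian divergence $\partial^*h=y\cdot h-\operatorname{div}h$. For $h,\nabla h\in L^2$, it has mean zero and satisfies [8, Proposition 1.3.1]

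$$\mathbb E(\partial^*h)^2=\mathbb E|h|^2+\mathbb E\operatorname{tr}\big((\nabla h)^2\big)\le\mathbb E|h|^2+\mathbb E|\nabla h|^2. \tag{10}$$

Expanding $|S|^2$ gives $J=A^2+B^2-T$, where

$$T=\mathbb E[u\cdot\nabla|u|^2]=\mathbb E[(|u|^2-s)\,\partial^*u].$$

Step 1 and cutoffs justify this integration by parts. By (10),

$$T\le\sqrt{B^2-s^2}\,\sqrt{s+A^2}\le B^2-s^2+\tfrac14(s+A^2).$$

Thus $J\ge\frac34A^2+s^2-s/4$, which proves the first assertion of the lemma. Using $s\le m^2+A^2$, we also get

$$A^2\le\tfrac12m^2+2J,\qquad s\le\tfrac32m^2+2J. \tag{11}$$

Since $B\le A+\sqrt J$, it follows that $B^2\le m^2+6J\le s+6J$. This is the second assertion.

For small $m$ we need more. Separate the mean before integrating by parts:

$$T=\mathbb E[|u|^2\partial^*(u-\bar u)]+\mathbb E[\bar u\cdot\nabla|u|^2]\le\sqrt2AB+2m\sqrt s\,A\le B^2+\tfrac34A^2+4m^2s .$$

Hence $A^2\le4J+16m^2s$. If $m^2\le1/2$, (11) bounds the right side by $24m^4+20J$. If $m^2>1/2$, then $m^2/2\le24m^4$. Together with (11), both cases give

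$$A^2\le\min\{m^2/2,\ 24m^4\}+20J. \tag{12}$$

**Step 3: the mismatch controls the mean.** Fix $L\ge2$ and put $\theta=L^{-3}e^{L^2/2}J$, so that $J\le CL^{-4}\theta$. Rotate so that $\bar u=m\mathbf e_1$. Write $y=(t,z)$, $w=u_1$, and $g=S_{11}=\partial_tw-w^2$. On almost every line with $z$ fixed,

$$\partial_r\big[(L-r)^2w\big]=\big((L-r)w-1\big)^2-1+(L-r)^2g .$$

Integrating from $t<L$ to $L$ gives

$$w(t,z)\le\frac1{L-t}+\frac1{(L-t)^2}\int_t^L(L-r)^2|g(r,z)|\,dr. \tag{13}$$

We integrate (13) over $|t|\le L/2$ against the Gaussian measure. By symmetry, the first term contributes

$$\mathbb E\Big[\frac{L}{L^2-Z_1^2}\,1_{\{|Z_1|\le L/2\}}\Big]\le L^{-1}+\tfrac43L^{-3}.$$

Let $\varphi$ be the standard normal density. For $r=L-a$ with $0\le a\le3L/2$, we have $r^2/2\le L^2/2-aL/4$. Therefore

$$\int_{-L/2}^L\frac{(L-r)^4}{\varphi(r)}\,dr\le\sqrt{2\pi}\,e^{L^2/2}\int_0^\infty a^4e^{-aL/4}\,da=CL^{-5}e^{L^2/2}.$$

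By Cauchy–Schwarz, first in $r$ and then in $z$, the second term of (13) contributes at most $CL^{-9/2}e^{L^2/4}\sqrt J=CL^{-3}\sqrt\theta$.

On the remaining region, $s\le\frac14+\sqrt J$ gives

$$\mathbb E\big[|w|1_{\{|Z_1|>L/2\}}\big]\le\sqrt{2s}\,e^{-L^2/16}\le CL^{-3}(1+\sqrt\theta).$$

Adding the three contributions yields $m\le L^{-1}+CL^{-3}(1+\sqrt\theta)$.

**Step 4: conclusion.** Squaring gives $m^2\le L^{-2}+\beta$ with $\beta=CL^{-4}(1+\theta)$. If $\beta\le L^{-2}$, then $24m^4\le96L^{-4}$. Otherwise $m^2/2\le\beta$. In either case, (12) gives $A^2\le CL^{-4}(1+\theta)$. The bound $s\le m^2+A^2$ completes the proof. ∎

## B Proof details for the calibration theorem

**Upper bound.** Put

$$a=\frac1{8\sqrt\Lambda},\qquad F=\frac{u}{\max\{1,|u|/a\}},\qquad \bar F=\mathbb EF,\qquad \nu=\mathbb E|u| .$$

Pointwise, $|u|^2\le4\min\{|u|^2,1\}+|u|^4/4$ and $\min\{|u|^2,1\}\le\min\{|u|,|F|^2/a^2\}$. Combining these with (3) gives

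$$\mathcal E\le6\min\{\nu,\ 64\Lambda\|F\|_2^2\}+2\mathcal I. \tag{14}$$

If $\|F\|_2\le8\sqrt{\Lambda\mathcal I}$, the result follows. Assume the reverse strict inequality.

Almost everywhere,

$$\nabla F=\begin{cases}S+FF^\top,&|u|\le a,\\[2pt] \dfrac a{|u|}\Big(\mathrm{Id}-\dfrac{uu^\top}{|u|^2}\Big)S,&|u|>a.\end{cases} \tag{15}$$

Thus $|\nabla F|\le|S|+a|F|$. Applying the Poincaré inequality to each coordinate gives

$$\|F-\bar F\|_2\le\sqrt{\Lambda\mathcal I}+\tfrac18\|F\|_2\le\tfrac14\|F\|_2 .$$

It follows that $|\bar F|^2\ge\frac{15}{16}\|F\|_2^2>0$. In particular, $\|F\|_2^2\le2\nu^2$.

Put $v=\bar F/|\bar F|$ and $\phi=(\frac34|F|-v\cdot F)_+$. If $|F-\bar F|\le|\bar F|/2$, the angle between $F$ and $v$ is at most $\pi/6$, so $\phi=0$. Chebyshev's inequality gives $\mathbb P(\phi>0)\le4/15$. Hence $\|\phi\|_2^2\le2\operatorname{Var}\phi$.

The function $H(z)=\frac34|z|-v\cdot z$ satisfies $|\nabla H|\le2$ and $z\cdot\nabla H=H$ away from zero. Therefore (15) gives $|\nabla\phi|\le2|S|+a\phi$. A second use of the Poincaré inequality yields

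$$\|\phi\|_2\le\sqrt{2\Lambda}\,\big(2\sqrt{\mathcal I}+a\|\phi\|_2\big),\qquad\text{so}\qquad\|\phi\|_2\le4\sqrt{\Lambda\mathcal I}.$$

By homogeneity, $\frac34|u|\le v\cdot u+\phi\max\{1,|u|/a\}$. Taking expectations gives

$$\tfrac34\nu\le|b|+\|\phi\|_2\big(1+\sqrt{\mathcal E}/a\big).$$

Thus $\nu\le\alpha+\beta$, where $\alpha=C(|b|+\sqrt{\Lambda\mathcal I})$ and $\beta=C\Lambda\sqrt{\mathcal I\mathcal E}$. If $\nu\le2\beta$, use the first entry of the minimum in (14). Otherwise $\nu\le2\alpha$, and we use the second entry. In both cases,

$$\mathcal E\le C\big(\Lambda|b|^2+\Lambda^2\mathcal I+\Lambda\sqrt{\mathcal I\mathcal E}\big).$$

Young's inequality absorbs the last term.

**Lower bound.** For large $K$, take

$$\mu=\tfrac14\delta_{-K}+\tfrac14\delta_K+\tfrac12\operatorname{Unif}[-K,K].$$

The density $p$ of $Y$ is even. Muckenhoupt's criterion [11] bounds its Poincaré constant by

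$$4\sup_{y>0}\ \mathbb P(Y>y)\int_0^y\frac{dr}{p(r)}.$$

On $[0,K]$ we have $p\ge c/K$. For $y>K$ we have $p(y)\ge\varphi(y-K)/4$ and $\mathbb P(Y>y)\le\mathbb P(\xi>y-K)$. Since $\mathbb P(\xi>t)\int_0^t1/\varphi$ is bounded, $\Lambda=CK^2$ is admissible.

Put $L=4\sqrt{\log K}$. Let $u$ be continuous and odd, equal to $q_L(y-K)$ for $y\ge K/2$, and linear on $[-K/2,K/2]$. Symmetry gives $b=0$.

On the linear piece, $|S|\le4/K^2$. For $K/2<|y|<K+L-1/L$ we have $S=0$, and beyond that $|S|=L^2$. As in (7),

$$0<\mathcal I\le16K^{-4}+CL^3K^{-8}\le CK^{-4}.$$

On the other hand, $\mathcal E\ge L^{-2}\,\mathbb P(Y\ge K)\ge1/(8L^2)$. Hence $\mathcal E/\mathcal I\ge cK^4/\log K$, which is the claimed bound. ∎
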